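\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\inter}{\mathrm{int}\,}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\left\langle #1,\, #2\right\rangle}
\newcommand{\set}[2]{\left\{#1\,\left\vert\; #2\right.\right\}}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{remark}[proposition]{Remark}

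\title{Continuous $K$-convex maps on convex bodies are limits of\\ compositions of convex quadratic maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A convex increasing map of a cone-convex map is cone-convex. We prove that this composition rule is complete in the limit. For every closed convex cone $K$ in a Euclidean space, every continuous $K$-convex map on a convex body is a uniform limit of finite compositions of quadratic maps. With respect to suitable cones, each factor is convex, and it is increasing on an open convex set containing the range of the composition that precedes it. For proper cones we determine exactly which limits arise when the quadratic terms involve at most $r$ linear forms at a time. We also show that scalar convex functions, positive linear maps and matrix-fractional maps with affine numerators do not suffice, unless there is only one variable or the proper cone $K$ is simplicial.
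\end{abstract}

\bigskip
\noindent
{\bf MSC Subject Classification:} 52A41, 41A65, 46A55, 90C25

\section{Introduction}\label{sec:Intro}

\paragraph{Motivation}
Let $K$ be a closed convex cone in a Euclidean space $\bE$, and write $y\geq_K z$ for $y-z\in K$. A map $F$ into $\bE$ is {\em $K$-convex} if its $K$-epigraph $\set{(x,y)}{y\geq_K F(x)}$ is convex. The guiding example in the note of Gissler and Hoheisel \cite{GH} is the quadratic map $X\mapsto\frac12XX^T$, which is convex for the positive semidefinite cone. The last section of that note concerns the {\em composition rule}, which for a vector-valued outer map reads
\begin{equation}\label{eq:Rule}
\left.\begin{array}{l}H\text{ is $L$-convex, }G\text{ is $K$-convex,}\\ y\geq_L z\ \Rightarrow\ G(y)\geq_K G(z)\end{array}\right\}
\quad\Longrightarrow\quad G\circ H\text{ is $K$-convex.}
\end{equation}
For real-valued $G$ they ask whether the convexity of $G\circ H$ can always be explained by some cone $L$, and they give a counterexample. They also point out that every convex function has a factorization obeying the rule, but the inner map of that factorization contains the function itself. Between these two observations lies the question treated here: {\em Which $K$-convex maps can be built from elementary ones by repeated use of \eqref{eq:Rule}?}

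For $K=\R_+$ there is a familiar answer, since every continuous convex function on a convex body is a uniform limit of finite maxima of affine functions. This reasoning depends on the lattice structure of $\R$. It is unavailable for the L\"owner order, in which two matrices have a supremum only if they are comparable \cite{Kad}. We show that, nevertheless, the guiding example generates everything. For every $K$, the limits of compositions of quadratic maps that obey \eqref{eq:Rule} are all continuous $K$-convex maps.

\paragraph{Related work}
The calculus of cone-convex maps goes back at least to Borwein \cite{Bor}; see Pennanen \cite{Pen} and Burke et al.\ \cite{BHN} for composite functions. The rule \eqref{eq:Rule} underlies disciplined convex programming \cite{GBY} and input convex neural networks \cite{AXK}. The approximation theorems for such networks in \cite{CGP,CSZ} are scalar and rest on the maximum or its log-sum-exp smoothing.

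For matrix-valued maps, the closest structure theorem we know is that of Helton, McCullough and Vinnikov \cite{HMV}. They represent noncommutative rational functions that are convex near the origin {\em in all matrix sizes} by Schur complements. Schur complements are also the building blocks for the operator concave maps in \cite{FaS}. Nie \cite{Nie} gives lifted semidefinite descriptions of sets defined by matrix concave polynomials under additional hypotheses; these describe sets and do not factor maps. We are not aware of an earlier completeness theorem for \eqref{eq:Rule} with a non-simplicial cone.

Our proof uses pure states on a cone with an order unit, a technique from \cite{EHS,BSS}, in the spirit of de Branges' proof of the Stone--Weierstrass theorem \cite{dB}. Other borrowed ideas are credited where they occur.

\paragraph{Road map and contributions}
All maps are defined on a convex body $D\subset\R^n$. Section \ref{sec:Prelim} introduces the {\em order} of a cone-valued quadratic form, which counts how many linear forms are needed at a time to write it down. Section \ref{sec:Chains} defines {\em quadratic chains}. These are the compositions certified by \eqref{eq:Rule}, with monotonicity required on an open convex set containing the range of the inner map. That section also settles the scalar case and constructs a quadratic substitute for the maximum. Section \ref{sec:Main} contains the main results:
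\begin{itemize}
\item For proper $K$, the uniform limits of chains of order $r$ are exactly the continuous maps whose distributional Hessian has order at most $r$ (Theorem \ref{t:Main} a)).
\item For proper $K$, every $C^2$ map whose second derivatives in nonzero directions lie in $\inter K$ is {\em equal} to a chain applied to finitely many scalar convex functions (Theorem \ref{t:Main} b)).
\item For every closed convex $K$, every continuous $K$-convex map is a uniform limit of chains. It is also a uniform limit of positive linear images, up to constants, of the iterates of $v\mapsto(v,vv^T)$ (Corollary \ref{c:Tower}).
\end{itemize}
The proof is by duality and gives no bound on the length of the chains.

Section \ref{sec:Schur} examines the customary building blocks: scalar convex functions, positive linear maps, and matrix-fractional maps $B^TA^{-1}B$ with $B$ affine and $A$ concave. These produce every $K$-convex quadratic map, so no pointwise condition on the Hessian separates them from general $K$-convex maps. We find a nonlocal condition that does. For proper $K$, this calculus is complete only if $n=1$ or $K$ is simplicial (Theorem \ref{t:Schur} and Example \ref{e:Simplicial}). It already misses the map $X\mapsto X_+^{3/2}$ on traceless symmetric $2\times2$ matrices near the origin.

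\medskip
\noindent
{\em Notation:} The letters $\bE,\bE_1,\bE_2,\dots$ denote Euclidean spaces. The symmetric $m\times m$ matrices are $\bS^m$, with positive semidefinite cone $\bS^m_+$. All ordering cones are closed and convex. A cone in a nonzero space is {\em proper} if it is pointed and has nonempty interior, and {\em simplicial} if it is generated by a basis. Throughout, $D\subset\R^n$ is a {\em convex body}, i.e.\ a compact convex set with nonempty interior. We write $C^2(D,\bE)$ for the restrictions to $D$ of maps that are $C^2$ near $D$. Convexity and supports of such maps refer to $D$. A map into $\R^q$ is {\em entry-wise convex} if all its components are convex.

\section{Preliminaries}\label{sec:Prelim}

A {\em quadratic form} $Q:\bE_1\to\bE_2$ is a map $Q(h)=Q(h,h)$, where $Q(\cdot,\cdot)$ is symmetric and bilinear. For a cone $L\subset\bE_2$, let $\cQ(\bE_1,L)$ be the set of quadratic forms with values in $L$. Its members are the maps $h\mapsto\Psi(hh^T)$, where $\Psi$ is linear and sends positive semidefinite matrices into $L$.

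\begin{definition}[Order of a quadratic form]
For an integer $r\geq1$, the cone $\cQ_r(\bE_1,L)$ consists of all finite sums of forms $Q\circ A$ with $A:\bE_1\to\R^r$ linear and $Q\in\cQ(\R^r,L)$. Its members are said to have {\em order at most $r$}.
\end{definition}

\noindent
This is an analogue, for general cones, of the Schmidt number \cite{TeH}. Note that $\cQ_r(\R^n,L)=\cQ(\R^n,L)$ for $r\geq n$.

\begin{lemma}\label{l:Forms} The following hold:
\begin{itemize}
\item[a)] If $Q\in\cQ_r(\bE_1,L)$, and $A,\Lambda$ are linear with $\Lambda L\subset\tilde L$, then $\Lambda\circ Q\circ A$ is an $\tilde L$-valued form of order at most $r$.
\item[b)] If $b_l\in L$ and the $q_l$ are nonnegative scalar quadratic forms, then $\sum_lq_lb_l\in\cQ_1(\bE_1,L)$.
\item[c)] If $K$ is pointed, then $\cQ_r(\R^n,K)$ is closed.
\end{itemize}
\end{lemma}
\begin{proof}
Part a) is immediate, and b) holds because each $q_l$ is a sum of squares. For c), the cone $\cQ(\R^n,K)$ is closed and pointed, so it has a compact base (or is $\{0\}$). A form factors through $\R^r$ if and only if $h\mapsto Q(h,\cdot)$ has rank at most $r$. Such forms make up a compact subset of the base. Its convex hull is compact, misses $0$ and generates $\cQ_r(\R^n,K)$.
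\end{proof}

\noindent
For a $C^2$ map $G$ we denote by $G''(y)$ the quadratic form $h\mapsto\frac{d^2}{dt^2}G(y+th)|_{t=0}$. Scalarizing with the dual cone shows that $G$ is $L$-convex on a convex set with nonempty interior if and only if $G''(y)$ is $L$-valued at all its points. In that case
\begin{equation}\label{eq:Grad}
G(z)\geq_L G(y)+G'(y)(z-y)
\end{equation}
for all $y,z$ in the set. We will often use the chain rule
\begin{equation}\label{eq:Chain}
(G\circ H)''(x)(h)=G''(H(x))(H'(x)h)+G'(H(x))\,H''(x)(h).
\end{equation}

\begin{definition}[Order of a map]\label{d:Order}
Let $K\subset\bE$ be pointed. A continuous map $F:D\to\bE$ has {\em order at most $r$} if, for every nonnegative $\rho\in C_c^\infty(\inter D)$, the form
\[
h\mapsto\int_D\rho''(x)(h)\,F(x)\,dx
\]
belongs to $\cQ_r(\R^n,K)$.
\end{definition}

\noindent
By Lemma \ref{l:Forms} c), this property passes to uniform limits. For $F\in C^2(D,\bE)$ it says that $F''(x)\in\cQ_r(\R^n,K)$ for all $x\in D$. Every continuous $K$-convex map has order at most $n$, because scalar convex functions have nonnegative distributional second derivatives.

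\section{Quadratic chains}\label{sec:Chains}

We now say precisely what it means to apply \eqref{eq:Rule} repeatedly.

\begin{definition}[Admissible maps and quadratic chains]\label{d:Chain}
Let $H:D\to\bE_1$ be continuous, and let $L_1\subset\bE_1$, $L_2\subset\bE_2$ be cones. A map $G$ into $\bE_2$ is {\em $r$-admissible from $(H,L_1)$ to $L_2$} if it is $C^2$ on an open convex set $\Omega\supset H(D)$ and
\[
G'(y)L_1\subset L_2\quad\text{and}\quad G''(y)\in\cQ_r(\bE_1,L_2)\qquad\forall y\in\Omega.
\]
A {\em quadratic chain of order $r$ over $(H_0,L_0)$}, with cones $L_1,\dots,L_N$, is a map
\[
H_N=G_N\circ\dots\circ G_1\circ H_0,
\]
where each $G_j$ is a polynomial map of degree at most two that is $r$-admissible from $(H_{j-1},L_{j-1})$ to $L_j$, and $H_j:=G_j\circ H_{j-1}$. We call $L_N$ the {\em final cone}. If $(H_0,L_0)$ is not mentioned, it is $(\id_D,\{0\})$.
\end{definition}

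\noindent
Thus an admissible map is $L_2$-convex and increasing from $L_1$ to $L_2$ on $\Omega$, as \eqref{eq:Rule} requires.

\begin{lemma}\label{l:Chains} The following hold for chains of order $r$:
\begin{itemize}
\item[a)] A chain $F$ with final cone $K$ satisfies $F''(x)\in\cQ_r(\R^n,K)$ for all $x\in D$. The same is true of a chain over $(\phi,\R^q_+)$, if $\phi\in C^2(D,\R^q)$ is entry-wise convex.
\item[b)] Let $F$ and $\tilde F$ be chains over $(H,L)$ and $(\tilde H,\tilde L)$. Then $(F,\tilde F)$ is a chain over $((H,\tilde H),L\times\tilde L)$, whose cones are products of the given ones. Likewise, a pair of chains over $(\id_D,\{0\})$ is such a chain.
\item[c)] The factors of a chain over $(H_0,L_0)$ also form a chain over $(\tilde H_0,L_0)$ for every continuous $\tilde H_0$ sufficiently close to $H_0$. The composite depends continuously on $\tilde H_0$ in the uniform norm.
\end{itemize}
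\end{lemma}
\begin{proof}
a) Use \eqref{eq:Chain}, Lemma \ref{l:Forms} and induction.

\smallskip\noindent
b) Append identity maps until the lengths agree, and take Cartesian products of the factors. Over $\id_D$, combine the first factors as $x\mapsto(G_1(x),\tilde G_1(x))$.

\smallskip\noindent
c) Each $H_{j-1}(D)$ is a compact subset of the open set on which $G_j$ is admissible.
\end{proof}

\begin{remark}
One cannot require $\Omega$ to be the whole space. If $G$ is quadratic, $L_2$ is pointed and $G'(y)L_1\subset L_2$ for all $y$, then $G'(y)k$ is independent of $y$ for $k\in\mathrm{span}\,L_1$. An $L_1$-convex map is the sum of an affine map and a map into $\mathrm{span}\,L_1$. By induction, chains with pointed cones would then never have degree above two.
\end{remark}

\subsection{The scalar case}

Even for $K=\R_+$ an argument is needed, since the maximum is not quadratic. We compute it by a monotone difference scheme of the kind used for Hamilton--Jacobi equations \cite{CrL}, which we compare with log-sum-exp.

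\begin{proposition}[The scalar case]\label{p:Scalar}
Every continuous convex $f:D\to\R$ is a uniform limit of quadratic chains of order $1$ whose cones are nonnegative orthants.
\end{proposition}
\begin{proof}
The function $f$ is the supremum of its affine minorants. By compactness it therefore suffices to treat $f=\max\{\ell_1,\dots,\ell_m\}$ with $\ell_i$ affine. Join $\ell_1,\dots,\ell_m,\ell_1$ by segments and divide each segment into equal parts. For arbitrarily large $N$ this gives affine functions $y_j(x)$, indexed by $j\in\mathbb Z/N\mathbb Z$, with
\[
\max_jy_j(x)=f(x)\quad\text{and}\quad|y_{j+1}(x)-y_j(x)|<\kappa:=c/N\qquad\forall x\in D,
\]
where $c$ is independent of $N$. Put
\[
\mu(s,t):=\frac{s+t}2+\frac{(s-t)^2}{4\kappa},\qquad T(y)_j:=\mu(y_j,y_{j+1}),\qquad\Omega:=\set{y\in\R^N}{|y_{j+1}-y_j|<\kappa\ \ \forall j}.
\]
On the strip $|s-t|<\kappa$, the partial derivatives of $\mu$ are positive and sum to $1$, and $\mu(s,t)\leq\max\{s,t\}$. Hence $T$ is increasing on $\Omega$, and the mean value theorem gives $T(\Omega)\subset\Omega$. Also $T''\in\cQ_1(\R^N,\R^N_+)$. So $f_k(x):=T^k(y(x))_0$ is a chain of the required kind, and $f_k\leq f$.

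Let $\beta:=2/\kappa$. From $\cosh z\leq e^{z^2/2}$ we obtain $e^{\beta\mu(s,t)}\geq\frac12(e^{\beta s}+e^{\beta t})$, and consequently
\[
e^{\beta f_k(x)}\geq\sum_jp_k(j)\,e^{\beta y_j(x)},
\]
where $p_k$ is the binomial distribution with parameters $k$ and $\frac12$, reduced modulo $N$. As $k\to\infty$ it tends to the uniform distribution, so $p_k\geq1/(2N)$ for large $k$. Then $0\leq f-f_k\leq c\log(2N)/(2N)$.
\end{proof}

\subsection{A substitute for the maximum}\label{sec:Glue}

From here through Theorem \ref{t:Main}, we fix a proper cone $K\subset\bE$ and an integer $r\geq1$. Choose a basis $b_1,\dots,b_m$ of $\bE$ contained in $K$, and put
\[
e:=b_1+\dots+b_m\in\inter K,\qquad\cX:=C^2(D,\bE),\qquad U(x):=\|x\|^2e.
\]
Let $\cP\subset\cX$ be the set of quadratic chains of order $r$ with final cone $K$ over pairs $(\phi,\R^q_+)$, where $\phi$ is $C^2$ and entry-wise convex. We admit only chains whose cones are products of copies of $K$ and $\R_+$.

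By Lemma \ref{l:Chains}, $\cP$ is a convex cone of $K$-convex maps. It contains $fb$ whenever $f\in C^2(D,\R)$ is convex and $b\in K$. For $F=\sum_lf_lb_l\in\cX$, define the seminorm $|F|_2:=\max_l\max_{x\in D}\|\nabla^2f_l(x)\|$ using the spectral norm. Then
\begin{equation}\label{eq:Unit}
|F|_2\,U\pm F\in\cP\qquad\forall F\in\cX.
\end{equation}

The next lemma recovers a map $F$ from finitely many maps lying below it.

\begin{lemma}[Gluing]\label{l:Glue}
Let $\Sigma\subset\R^p$ be a simplex with affinely independent vertices $c_0,\dots,c_p$. Let $\Phi\in C^2(D,\R^p)$ take values in $\Sigma$, and let $Q\in\cQ_r(\R^p,K)$. If $F\in\cX$ satisfies
\[
F_i:=F-Q(\Phi-c_i)\in\cP\qquad(i=0,\dots,p),
\]
then $F+\eps U\in\cP$ for all $\eps>0$.
\end{lemma}
\begin{proof}
Write $\Phi=\alpha-\beta$ with $\alpha,\beta$ entry-wise convex and $C^2$. By Lemma \ref{l:Chains} b), the map $H:=(F_0,\dots,F_p,\alpha,\beta)$ is a chain over an entry-wise convex map, with final cone $L:=K^{p+1}\times\R^p_+\times\R^p_+$. We construct one more factor, in the variables $(y_0,\dots,y_p,s,t)$.

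Let $z:=s-t$, and let $\lambda_i(z)$ be the barycentric coordinates of $z$ with respect to $\Sigma$. Put
\[
w_i:=y_i+Q(z-c_i),\qquad v_i:=w_i-w_0,\qquad G_0:=\sum_{i=0}^p\lambda_i(z)w_i=w_0+\sum_{i=1}^p\lambda_i(z)v_i.
\]
The $v_i$ are affine, so $G_0$ has degree at most two. At a point $H(x)$, all the $w_i$ equal $F(x)$. Hence $v_i=0$ and $G_0=F(x)$ there. Since $\sum_id\lambda_i=0$ and $\sum_i\lambda_i(z)(z-c_i)=0$, the differential at that point is
\begin{equation}\label{eq:dG}
dG_0=\sum_i(d\lambda_i)\,w_i+\sum_i\lambda_i\,dy_i+2Q\Big(\sum_i\lambda_i(z-c_i),dz\Big)=\sum_i\lambda_i\,dy_i,
\end{equation}
with $\lambda_i=\lambda_i(\Phi(x))\geq0$.

As $L$ is pointed and $\Phi$ is bounded, there is a linear functional $\omega$ such that
\[
\omega(k)+2\ip{\Phi(x)}{k_s-k_t}>0\qquad\forall x\in D,\ k=(k_0,\dots,k_p,k_s,k_t)\in L\setminus\{0\}.
\]
For $\delta,M>0$ define
\[
G:=G_0+\Big(M\sum_i\|v_i\|^2+\delta\|z\|^2+\delta\,\omega\Big)e.
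\]
By \eqref{eq:dG}, $G'(H(x))$ maps $L\setminus\{0\}$ into $\inter K$. The set $\Omega$ of all points at which $G'$ has this property is open, because $L$ has a compact base. It is convex, because $G'$ is affine. Thus $G$ is increasing on an open convex set containing $H(D)$.

Denote linear parts by hats. The quadratic part of $G$ is
\[
Q(z)+\Big[\sum_{i=1}^p\hat\lambda_i(z)\hat v_i+\Big(M\sum_i\|\hat v_i\|^2+\delta\|z\|^2\Big)e\Big].
\]
In the basis $b_1,\dots,b_m$, each coordinate of the bracket is at least $M\|\hat v\|^2-C\|z\|\|\hat v\|+\delta\|z\|^2$, where $C$ is independent of $M$. This is nonnegative for large $M$. By Lemma \ref{l:Forms}, $G''$ then has order at most $r$, so $G$ is $r$-admissible from $(H,L)$ to $K$.

Therefore $G\circ H=F+\delta ge\in\cP$, where $g:=\|\Phi\|^2+\omega\circ H$ does not depend on $\delta$. Adding $\delta(|ge|_2U-ge)\in\cP$ gives $F+\delta|ge|_2U\in\cP$. Since $\delta>0$ is arbitrary and $U\in\cP$, the claim follows.
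\end{proof}

\section{When is a map a limit of quadratic chains?}\label{sec:Main}

We show that Lemma \ref{l:Glue} forces every extreme linear inequality for $\cP$ to hold for all maps of order at most $r$.

\subsection{Pure states}

A {\em state} is a linear functional $\tau$ on $\cX$ with $\tau\geq0$ on $\cP$ and $\tau(U)=1$. By \eqref{eq:Unit}, every state satisfies
\begin{equation}\label{eq:Bound}
|\tau(F)|\leq|F|_2\qquad\forall F\in\cX.
\end{equation}
In particular, states vanish on affine maps. They form a convex set that is compact for pointwise convergence, and its extreme points are the {\em pure states}. The following criterion is standard \cite{EHS,BSS}; we include its proof.

\begin{lemma}\label{l:EHS}
If $F\in\cX$ and $\tau(F)\geq0$ for every pure state $\tau$, then $F+\eps U\in\cP$ for all $\eps>0$.
\end{lemma}
\begin{proof}
The functional $\nu(g):=\inf\set{t\in\R}{tU-g\in\cP}$ is sublinear on $\cX$. It is real-valued by \eqref{eq:Unit} and because the members of $\cP$ are $K$-convex, with $K$ pointed. The Hahn--Banach theorem gives a linear $\tau\leq\nu$ with $\tau(-F)=\nu(-F)$. Since $\nu\leq0$ on $-\cP$ and $\nu(\pm U)\leq\pm1$, this $\tau$ is a state. By the Krein--Milman theorem $\tau(F)\geq0$. Hence $\nu(-F)\leq0$, which is the claim.
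\end{proof}

\begin{lemma}\label{l:Pure}
Let $\tau$ be a pure state, and let $\Sigma,\Phi,Q$ be as in Lemma \ref{l:Glue}. Then there exists $c\in\Sigma$ with
\[
\tau(Q(\Phi))\geq2\tau(Q(\Phi,c)).
\]
\end{lemma}
\begin{proof}
On $\cX^{p+1}$ define
\[
\pi(g_0,\dots,g_p):=\inf\set{\tau(F)}{F\in\cX,\ F-g_i\in\cP\ \ (i=0,\dots,p)}.
\]
The set on the right is nonempty by \eqref{eq:Unit} and bounded below by $\tau(g_0)$, and $\pi$ is sublinear. Put $d_i:=Q(\Phi-c_i)$. Lemma \ref{l:Glue} gives $\pi(d_0,\dots,d_p)\geq0$. By the Hahn--Banach theorem there are linear functionals $\tau_0,\dots,\tau_p$ on $\cX$ with
\[
\sum_i\tau_i(g_i)\leq\pi(g_0,\dots,g_p)\quad\forall g_0,\dots,g_p\in\cX,\qquad\sum_i\tau_i(d_i)\geq0.
\]
Let $g\in\cP$. Taking $g_i=-g$, all other entries zero and $F=0$ shows that $\tau_i(g)\geq0$. Taking $g_0=\dots=g_p=F$ shows that $\sum_i\tau_i\leq\tau$ on $\cX$, and hence $\sum_i\tau_i=\tau$.

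Put $\mu_i:=\tau_i(U)$, so that $\mu_i\geq0$ and $\sum_i\mu_i=1$. If $\mu_i=0$, then $\tau_i=0$ by \eqref{eq:Unit}. Otherwise $\tau_i/\mu_i$ is a state. As $\tau$ is pure, $\tau_i=\mu_i\tau$ for all $i$. Thus $\sum_i\mu_i\tau(d_i)\geq0$. Since $\tau$ vanishes on constants, the claim holds with $c:=\sum_i\mu_ic_i$.
\end{proof}

\subsection{Localization}

The argument of this subsection resembles the derivation of Courr\`ege's formula from the positive maximum principle \cite{Cou}. Here the point at which the maximum principle holds has to be found first.

\begin{lemma}\label{l:Point}
For every pure state $\tau$ there is a point $a\in D$ such that $\tau(R)\geq0$ whenever $R\in\cX$ takes values in $K$ and vanishes near $a$.
\end{lemma}
\begin{proof}
For $b\in K$ and $f\in C^2(D,\R)$ put $\tau_b(f):=\tau(fb)$. Lemma \ref{l:Pure}, with $p=1$ and $Q(z)=z^2b$, shows that
\[
\tau_b(f)=0\quad\Longrightarrow\quad\tau_b(f^2)\geq0.
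\]
Call $f$ {\em $b$-negative} if $\tau_b(f^2)<0$. Two $b$-negative functions $f_1,f_2$ cannot have disjoint supports. Otherwise every nontrivial linear combination of them would be $b$-negative, while one of these combinations lies in the kernel of $\tau_b$.

Let $Z_b$ be the set of points of $D$ each of whose neighborhoods contains the support of a $b$-negative function. We have just seen that $Z_b$ has at most one element. Moreover,
\begin{equation}\label{eq:Off}
\tau_b(f^2)\geq0\quad\text{if the support of $f$ misses }Z_b.
\end{equation}
Indeed, cover that support by finitely many open sets that support no $b$-negative function. Then write $f^2=\sum_j(\chi_jf)^2$ with smooth functions $\chi_j$ subordinate to the cover. If $Z_b$ is empty, then $\tau_b=0$. To see this, apply \eqref{eq:Off} to $\sqrt{C\pm f}$ with $C$ large, and use $\tau_b(1)=0$.

We claim that $\bigcup_{b\in K}Z_b$ has at most one element. Suppose that $k_0,k_1\in K$ satisfy $Z_{k_0}=\{a_0\}$ and $Z_{k_1}=\{a_1\}$ with $a_0\neq a_1$. Put $k_t:=(1-t)k_0+tk_1$. By \eqref{eq:Off}, $Z_{k_t}\subset\{a_0,a_1\}$ for $t\in[0,1]$. Choose disjoint neighborhoods $N_0,N_1$ of $a_0,a_1$, and let
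\[
I_i:=\set{t\in[0,1]}{\text{some $k_t$-negative function is supported in }N_i}\qquad(i=0,1).
\]
These sets are relatively open and disjoint, with $0\in I_0$ and $1\in I_1$. Hence some $t\in(0,1)$ belongs to neither. For this $t$ the set $Z_{k_t}$ is empty, so $(1-t)\tau_{k_0}+t\tau_{k_1}=0$. Both functionals are nonnegative on convex functions, so both vanish on them. Every $C^2$ function is a difference of convex $C^2$ functions, so $\tau_{k_0}=0$. This contradicts $Z_{k_0}\neq\emptyset$ and proves the claim.

Choose $a\in D$ with $Z_b\subset\{a\}$ for all $b\in K$, and let $R$ be as in the statement. Take a smooth $\chi$ that vanishes near $a$ and equals $1$ on the support of $R$. For $\eps>0$, the map $R+\eps e$ takes values in $\inter K$. Near each point of $D$ it is therefore a combination, with positive $C^2$ coefficients, of some basis contained in $K$. Using a partition of unity of the form $\sum_j\chi_j^2=1$, we can write
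\[
R+\eps\chi^2e=\chi^2(R+\eps e)
\]
as a finite sum of terms $f^2b$, with $b\in K$ and $f\in C^2(D,\R)$ vanishing near $a$. By \eqref{eq:Off}, $\tau(R)+\eps\tau(\chi^2e)\geq0$. Now let $\eps\downarrow0$.
\end{proof}

\begin{proposition}\label{p:Key}
If $F\in\cX$ has order at most $r$, then $F+\eps U\in\cP$ for all $\eps>0$.
\end{proposition}
\begin{proof}
Let $\tau$ be a pure state, and let $a$ be given by Lemma \ref{l:Point}. By Lemma \ref{l:EHS} it suffices to show that $\tau(F)\geq0$. Put
\[
R(x):=F(x)-F(a)-F'(a)(x-a),\qquad Q:=\tfrac12F''(a)\in\cQ_r(\R^n,K).
\]
Then $\tau(F)=\tau(R)$, and $R$ takes values in $K$ by \eqref{eq:Grad}. Fix a smooth $\chi:\R^n\to[0,1]$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. For $\delta>0$ set
\[
\chi_\delta(x):=\chi\Big(\frac{x-a}\delta\Big),\qquad\Phi_\delta(x):=\chi_\delta(x)\,(x-a).
\]
Lemma \ref{l:Point} applies to $(1-\chi_\delta^2)R$ and yields $\tau(F)\geq\tau(\chi_\delta^2R)$.

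For $k=0,1,2$, the $k$-th derivative of $R-Q(\cdot-a)$ is $o(\delta^{2-k})$ on the support of $\chi_\delta$, and that of $\chi_\delta^2$ is $O(\delta^{-k})$. Thus $|\chi_\delta^2R-Q(\Phi_\delta)|_2\to0$, and \eqref{eq:Bound} gives
\begin{equation}\label{eq:Step}
\tau(F)\geq\tau(Q(\Phi_\delta))+o(1)\qquad(\delta\downarrow0).
\end{equation}

Let $\Sigma\subset\R^n$ be a simplex containing the ball of radius $2$. Since $\Phi_\delta$ takes values in $\delta\Sigma$, Lemma \ref{l:Pure} provides $c_\delta\in\delta\Sigma$ with
\begin{equation}\label{eq:Step2}
\tau(Q(\Phi_\delta))\geq2\tau(W_\delta),\qquad W_\delta:=Q(\Phi_\delta,c_\delta).
\end{equation}
We have $\|c_\delta\|=O(\delta)$ and $\Phi_\delta''=O(\delta^{-1})$, so $|W_\delta|_2\leq C$ with $C$ independent of $\delta$. Moreover, $W_\delta''$ vanishes outside the shell $\delta\leq\|x-a\|\leq2\delta$. For $\delta_j:=3^{-j}$ these shells are disjoint. Hence every finite sum $\sum_j\pm W_{\delta_j}$ has seminorm at most $C$, and \eqref{eq:Bound} gives $\sum_j|\tau(W_{\delta_j})|\leq C$. In particular $\tau(W_{\delta_j})\to0$. Together with \eqref{eq:Step} and \eqref{eq:Step2}, this proves $\tau(F)\geq0$.
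\end{proof}

\subsection{The characterization}

\begin{theorem}\label{t:Main}
Let $D\subset\R^n$ be a convex body and let $K\subset\bE$ be a proper cone. Then the following hold:
\begin{itemize}
\item[a)] For $r\geq1$, a continuous map $F:D\to\bE$ is a uniform limit of quadratic chains of order $r$ with final cone $K$ if and only if it has order at most $r$. All cones of the chains can be taken to be products of copies of $K$ and $\R_+$.
\item[b)] Let $F\in C^2(D,\bE)$ satisfy $F''(x)(h)\in\inter K$ for all $x\in D$ and $h\neq0$. Then $F$ is equal to a quadratic chain of order $n$ with final cone $K$ over some $(\phi,\R^q_+)$, where $\phi\in C^2(D,\R^q)$ is entry-wise convex. If $F$ is polynomial, then $\phi$ can be chosen polynomial.
\end{itemize}
\end{theorem}
\begin{proof}
a) Necessity follows from Lemma \ref{l:Chains} a), since the order condition passes to uniform limits.

For sufficiency, assume without loss of generality that $0\in\inter D$. For $\theta\in(0,1)$, the map $F(\theta\,\cdot)$ is defined on a neighborhood of $D$. Its convolutions with nonnegative mollifiers of small support belong to $\cX$, and they have order at most $r$ by Definition \ref{d:Order}. They approximate $F$ uniformly as $\theta\uparrow1$ and the supports shrink. By Proposition \ref{p:Key}, $F$ is therefore a uniform limit of members of $\cP$.

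A member of $\cP$ is a chain over some $(\phi,\R^q_+)$. By Proposition \ref{p:Scalar} and Lemma \ref{l:Chains} b), $\phi$ is a uniform limit of chains of order $1$ with final cone $\R^q_+$. Substituting these for $\phi$, as Lemma \ref{l:Chains} c) permits, gives the required approximations.

\smallskip\noindent
b) By compactness, $F-\eps U$ is $K$-convex for some $\eps>0$. Apply Proposition \ref{p:Key} to it with $r=n$.

For the last assertion, define $\cP$ and the states using only polynomial maps. Lemmas \ref{l:Glue}, \ref{l:EHS} and \ref{l:Pure} then hold for polynomial $F$ and $\Phi$, with the same proofs. Polynomials are dense in $\cX$ for the $C^2$ norm, so a pure state extends to a functional on $\cX$ satisfying \eqref{eq:Bound}. The extension is nonnegative on $fb$ for convex $f$ and $b\in K$, as one sees by approximating $f+\eps\|\cdot\|^2$. It also satisfies the conclusion of Lemma \ref{l:Pure} for every $C^2$ map $\Phi$: approximate $\Phi$ by polynomial maps with values in simplices shrinking to $\Sigma$, and take a limit point of the resulting vectors $c$. The proofs of Lemma \ref{l:Point} and of the inequality $\tau(F)\geq0$ in Proposition \ref{p:Key} use no other property of $\tau$.
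\end{proof}

\subsection{Iterating \boldmath{$v\mapsto(v,vv^T)$}}

A single sequence of maps, depending only on $D$, serves for all cones at once. Let $S(v):=(v,vv^T)$, and regard the values of $S$ as column vectors again. Put
\[
V_0:=\id_D,\qquad C_0:=\{0\},\qquad V_{j+1}:=S\circ V_j.
\]
Let $C_{j+1}$ be the smallest closed convex cone containing all $(0,Z)$ with $Z\succeq0$ and all $S'(V_j(x))k$ with $x\in D$, $k\in C_j$. This is the smallest cone for which $S$ is convex and its derivative along $V_j(D)$ is positive on $C_j$. Note that $C_1=\{0\}\times\bS^n_+$.

\begin{corollary}[Completeness of the composition rule]\label{c:Tower}
Let $D\subset\R^n$ be a convex body, let $K\subset\bE$ be any closed convex cone, and let $F:D\to\bE$ be continuous. Then the following are equivalent:
\begin{itemize}
\item[i)] $F$ is $K$-convex;
\item[ii)] $F$ is a uniform limit of quadratic chains of order $n$ with final cone $K$;
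\item[iii)] $F$ is a uniform limit of maps $c+\Lambda V_j$, where $j\geq0$, $c\in\bE$, and $\Lambda$ is linear with $\Lambda C_j\subset K$.
\end{itemize}
\end{corollary}
\begin{proof}
`i)$\Rightarrow$ii)': For proper $K$ this is Theorem \ref{t:Main} a). In general, split $\bE$ orthogonally into $\bE_0:=K\cap(-K)$, its complement $\bE_1$ in $\mathrm{span}\,K$, and $\bE_2:=K^\perp$. The $\bE_2$-component of $F$ is affine. If $\bE_1\neq\{0\}$, the $\bE_1$-component is convex for the proper cone $K\cap\bE_1\subset\bE_1$, so the theorem applies to it. The $\bE_0$-component is a uniform limit of polynomial maps. Each of these is a sum of terms $fb$ with $f$ convex and $b\in\bE_0\subset K$, to which Proposition \ref{p:Scalar} applies. Pair the resulting chains and add their outputs.

\smallskip\noindent
`ii)$\Rightarrow$iii)': We show by induction that the partial composites of a chain have the form $H_j=c+\Lambda V_j$ with $\Lambda C_j\subset L_j$. This is clear for $j=0$. Let $G:=G_{j+1}$, write $\frac12G''(h)=\Psi(hh^T)$, and put
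\[
\Lambda_+(v,Z):=G'(c)\Lambda v+\Psi(\Lambda Z\Lambda^T).
\]
Then $H_{j+1}=G(c)+\Lambda_+V_{j+1}$, and $\Lambda_+(0,Z)\in L_{j+1}$ for $Z\succeq0$. For $x\in D$ and $k\in C_j$ we also have
\[
\Lambda_+S'(V_j(x))k=G'(H_j(x))\Lambda k\in L_{j+1}.
\]
Hence $\Lambda_+C_{j+1}\subset L_{j+1}$.

\smallskip\noindent
`iii)$\Rightarrow$i)': By \eqref{eq:Chain} and induction, $V_j$ is $C_j$-convex. So $c+\Lambda V_j$ is $K$-convex, and $K$-convexity passes to limits.
\end{proof}

\begin{remark}
The $K$-epigraph of a chain $F$ can be written down factor by factor. Let $G_j$ be admissible on $\Omega_j$, and let $x\in D$. By monotonicity, $y\geq_KF(x)$ if and only if there are $y_0=x,y_1,\dots,y_N=y$ with $y_{j-1}\in\Omega_j$ and $y_j\geq_{L_j}G_j(y_{j-1})$ for all $j$. In each of these inequalities, $y_{j-1}y_{j-1}^T$ may be replaced by a variable $Z_j\succeq y_{j-1}y_{j-1}^T$. Up to scaling, this last constraint is the convex hull description from \cite{BGH} with which \cite{GH} begins.
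\end{remark}

\section{Matrix-fractional composites}\label{sec:Schur}

Lemma \ref{l:Glue} applies the map $z\mapsto zz^T$ to a nonlinear argument $\Phi$. In the customary calculus this map is applied only to affine arguments, since it is not monotone on the whole space. On the other hand, that calculus includes the matrix-fractional map, which contains the examples $XX^T$, $X^2$ and $X^{-1}$ of \cite{GH}. We now show that the latter does not make up for the former.

\begin{definition}[$r$-composites]\label{d:Comp}
The {\em $r$-composites} form the smallest class of pairs $(H,L)$, consisting of a $C^2$ map $H$ on $D$ and a cone $L$ in its target space, that contains all pairs with $H$ affine and is closed under the following operations:
\begin{itemize}
\item[i)] passing from $(H,L)$ and $(\tilde H,\tilde L)$ to $((H,\tilde H),L\times\tilde L)$;
\item[ii)] passing from $(H,L)$ to $(G\circ H,\tilde L)$, where $G$ is any map, not necessarily quadratic, that is $r$-admissible from $(H,L)$ to $\tilde L$;
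\item[iii)] passing from $(-A,\bS^m_+)$, with $A\succ0$ on $D$, to $(B^TA^{-1}B,\bS^k_+)$, where $B:\R^n\to\R^{m\times k}$ is affine.
\end{itemize}
\end{definition}

\noindent
Already for $r=1$, operation ii) covers all positive linear maps and all $C^2$ convex increasing scalar functions of any number of variables. In general it also covers all $C^2$ cone-convex increasing maps of at most $r$ variables. Adding the continuous convex functions $D\to\R$ as starting maps does not enlarge the set of uniform limits. This follows from Proposition \ref{p:Scalar}, because the three operations are stable under small uniform perturbations.

Every $K$-convex quadratic map is a $1$-composite: use iii) with $A=1$ and $B=x^T$, then apply a positive linear map and add an affine one. For every $r$-composite $(H,L)$, the map $H$ is $L$-convex, by \eqref{eq:Chain} and \eqref{eq:Frac} below.

\subsection{A nonlocal necessary condition}

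Call a triple $(R,\Delta_+,\Delta_-)$ of matrices in $\bS^m_+$ {\em dominated} if
\begin{equation}\label{eq:Dom}
(\xi_++\xi_-)^TR\,(\xi_++\xi_-)\leq2\,\xi_+^T\Delta_+\xi_++2\,\xi_-^T\Delta_-\xi_-\qquad\forall\xi_+,\xi_-\in\R^m.
\end{equation}
This says that $R$ lies below the harmonic mean of $\Delta_+$ and $\Delta_-$. The property is preserved when triples are added and when $\Delta_\pm$ are increased. The next lemma is a form of an inequality of Ando \cite{And}.

\begin{lemma}\label{l:Ando}
Let $\Lambda:\bS^m\to\bS^k$ be linear with $\Lambda\bS^m_+\subset\bS^k_+$. If $(R,\Delta_+,\Delta_-)$ is dominated, then so is $(\Lambda R,\Lambda\Delta_+,\Lambda\Delta_-)$.
\end{lemma}
\begin{proof}
Two positive semidefinite matrices are simultaneously diagonalizable by congruence. So $\Delta_\pm=\sum_id_i^\pm v_iv_i^T$ for a basis $v_1,\dots,v_m$ and numbers $d_i^\pm\geq0$. Let $\rho_i$ be the minimum of $2d_i^+s^2+2d_i^-t^2$ subject to $s+t=1$. Minimizing the right side of \eqref{eq:Dom} for fixed $\xi_++\xi_-$ gives $R\preceq\sum_i\rho_iv_iv_i^T$.

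Put $M_i:=\Lambda(v_iv_i^T)\succeq0$. Since $\rho_i(s+t)^2\leq2d_i^+s^2+2d_i^-t^2$ for all real $s,t$, each triple $(\rho_iM_i,d_i^+M_i,d_i^-M_i)$ is dominated. Sum over $i$ and use $\Lambda R\preceq\sum_i\rho_iM_i$.
\end{proof}

\begin{proposition}\label{p:Split}
Let $(H,L)$ be an $r$-composite and let $a\in D$. Then
\[
\tfrac12H''(a)=P+R,\qquad P\in\cQ_r(\R^n,L),\quad R\in\cQ(\R^n,L),
\]
where $R$ has the following property. Whenever $a\pm h\in D$ and $\Lambda$ is a linear map sending $L$ into some $\bS^m_+$, the triple $(\Lambda R(h),\Lambda\Delta_+,\Lambda\Delta_-)$ is dominated, where
\[
\Delta_\pm:=H(a\pm h)-H(a)\mp H'(a)h\in L.
\]
\end{proposition}
\begin{proof}
We follow the construction of $H$. For affine $H$ take $P=R=0$. Operation i) preserves the assertion, since dominated triples can be added.

For ii), let $J:=G'(H(a))$. By \eqref{eq:Chain} we may take $JP+\frac12G''(H(a))\circ H'(a)$ as the new $P$, and $JR$ as the new $R$. By \eqref{eq:Grad}, the new remainders are $\geq_{\tilde L}J\Delta_\pm$. So the assertion follows from the induction hypothesis, applied to $\Lambda J$.

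For iii), let $P,R,\Delta_\pm$ belong to $H=-A$, and put $M:=B^TA^{-1}B$. We write $A,B,M$ for the values at $a$, and use dots for derivatives at $a$ in the direction $h$. Let $Z:=A^{-1}B$ and $V:=\dot B-\dot AZ$. Differentiation gives
\begin{equation}\label{eq:Frac}
\dot M=\dot B^TZ+Z^T\dot B-Z^T\dot AZ,\qquad\tfrac12M''(a)(h)=V^TA^{-1}V+Z^T\big(P(h)+R(h)\big)Z.
\end{equation}
Take $\tilde P:=Z^TPZ$ and $\tilde R(h):=V^TA^{-1}V+Z^TR(h)Z$, and let $\tilde\Delta_\pm$ be the remainders of $M$. Since $A(a\pm h)=A\pm\dot A-\Delta_\pm\succ0$, all vectors $\xi_\pm,\eta_\pm$ satisfy
\[
\xi_\pm^TM(a\pm h)\xi_\pm\geq2\eta_\pm^T(B\pm\dot B)\xi_\pm-\eta_\pm^T(A\pm\dot A-\Delta_\pm)\eta_\pm.
\]
With $\eta_\pm:=Z\xi_\pm\pm w$ this becomes
\[
\xi_\pm^T\tilde\Delta_\pm\xi_\pm\geq2w^TV\xi_\pm-w^T(A\pm\dot A)w+\eta_\pm^T\Delta_\pm\eta_\pm.
\]
Add the two inequalities, and put $\xi:=\xi_++\xi_-$ and $w:=\frac12A^{-1}V\xi$. As $\eta_++\eta_-=Z\xi$, the induction hypothesis yields
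\[
\xi_+^T\tilde\Delta_+\xi_++\xi_-^T\tilde\Delta_-\xi_-\geq\tfrac12\xi^TV^TA^{-1}V\xi+\tfrac12\xi^TZ^TR(h)Z\xi=\tfrac12\xi^T\tilde R(h)\xi.
\]
So $(\tilde R(h),\tilde\Delta_+,\tilde\Delta_-)$ is dominated, and Lemma \ref{l:Ando} finishes the proof.
\end{proof}

\begin{corollary}\label{c:Dist}
Let $K$ be proper and $a_0\in\inter D$, and let $F$ be a uniform limit of maps $F_k$ for which $(F_k,K)$ is an $r$-composite. Then $\dist(F''(a),\cQ_r(\R^n,K))$ is bounded as $a$ ranges over those points of a neighborhood of $a_0$ near which $F$ is $C^2$.
\end{corollary}
\begin{proof}
Apply Proposition \ref{p:Split} to $F_k$ with $m=1$ and $\xi_\pm=\frac12$. For $a$ near $a_0$ and $h$ in a fixed small ball, we obtain
\[
0\leq_KR(h)\leq_K\tfrac12\big(F_k(a+h)+F_k(a-h)\big)-F_k(a).
\]
Since $K$ is pointed, $\dist(F_k''(a),\cQ_r(\R^n,K))\leq C\|F_k\|_\infty$, with $C$ independent of $k$ and $a$. The distance to a convex set is a convex function, so the same bound holds for mollifications of $F_k$ on a smaller neighborhood. Let $k\to\infty$, and then shrink the mollifier.
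\end{proof}

\subsection{When do composites suffice?}

\begin{theorem}\label{t:Schur}
Let $D\subset\R^n$ be a convex body, let $K$ be a proper cone, and let $r\geq1$. Then the following are equivalent:
\begin{itemize}
\item[i)] every continuous $K$-convex map on $D$ is a uniform limit of quadratic chains of order $r$ with final cone $K$;
\item[ii)] every continuous $K$-convex map on $D$ is a uniform limit of $r$-composites with cone $K$;
\item[iii)] $\cQ_r(\R^n,K)=\cQ(\R^n,K)$.
\end{itemize}
\end{theorem}
\begin{proof}
`iii)$\Rightarrow$i)' follows from Theorem \ref{t:Main} a), and `i)$\Rightarrow$ii)' holds because chains of order $r$ are $r$-composites.

\smallskip\noindent
`ii)$\Rightarrow$iii)': Suppose that iii) fails, so that $n\geq2$, and assume that $0\in\inter D$. As $\cQ_r(\R^n,K)$ is closed, there is a form $Q\notin\cQ_r(\R^n,K)$ with $Q(h)\in\inter K$ for all $h\neq0$. For $\delta\in(0,1)$ put
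\[
F(x):=\|x\|^{-\delta}Q(x),\qquad F(0):=0.
\]
Then $F''(x)=\|x\|^{-\delta}(2Q+O(\delta))$, uniformly in $x\neq0$. For small $\delta$, the map $F$ is therefore $K$-convex along all segments that avoid the origin, and by continuity along all segments. Also, the distance from $F''(x)$ to $\cQ_r(\R^n,K)$ is at least a positive multiple of $\|x\|^{-\delta}$. By Corollary \ref{c:Dist}, $F$ is not a uniform limit of $r$-composites.
\end{proof}

\subsection{Examples}

\begin{example}[Order one]\label{e:Simplicial}
Aubrun, Lami, Palazuelos and Pl\'avala \cite{ALPP} proved that the minimal and maximal tensor products of two proper cones coincide if and only if one of the cones is simplicial. For the pair $\bS^n_+$, $K$, these products are $\cQ_1(\R^n,K)$ and $\cQ(\R^n,K)$. Hence the conditions of Theorem \ref{t:Schur} hold for $r=1$ if and only if $n=1$ or $K$ is simplicial.
\end{example}

\begin{example}[The L\"owner order]
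Let $K=\bS^n_+$, and suppose that $hh^T=\sum_jQ_j(h)$ with $Q_j\in\cQ(\R^n,K)$. Then $Q_j(h)=\gamma_j(h)hh^T$ with $0\leq\gamma_j\leq1$. The $(1,1)$ entry of $Q_j$ is a quadratic form between $0$ and $h_1^2$, hence a constant multiple of $h_1^2$. So $Q_j$ is a constant multiple of $hh^T$, and no nonzero $Q_j$ factors through $\R^{n-1}$.

The order $n$ in Corollary \ref{c:Tower} is therefore optimal. Moreover, no finite list of $C^2$ building blocks, added to the operations of Definition \ref{d:Comp} with $r=1$ and used as in ii), makes the calculus complete for $\bS^n_+$ for all $n$. Indeed, such a list only produces $r$-composites, where $r$ is the largest number of variables of a block.
\end{example}

\begin{example}[A power of the positive part]
Let $D$ be the unit disc in $\R^2$, and let
\[
X:=\begin{pmatrix}x_1&x_2\\x_2&-x_1\end{pmatrix},\qquad F(x):=X_+^{3/2}=\tfrac12\|x\|^{1/2}\big(\|x\|I+X\big),
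\]
where $X_+$ is the positive part of $X$. For $t>0$,
\[
F''(t,0)(h)=\frac1{2\sqrt t}\begin{pmatrix}\frac32h_1^2+2h_2^2&h_1h_2\\h_1h_2&h_2^2\end{pmatrix}\succeq0.
\]
Rotating $x$ conjugates $F(x)$ by a rotation, so $F$ is $\bS^2_+$-convex.

Suppose that the displayed form equals $\sum_i\ell_i(h)^2M_i$ with $\ell_i$ linear and $M_i\succeq0$. Evaluating at $h=(1,0)$ shows that $(M_i)_{22}=0$, and hence $(M_i)_{12}=0$, whenever $\ell_i$ involves $h_1$. The off-diagonal entry would then be a multiple of $h_2^2$, which it is not. Thus the distance from $F''(t,0)$ to $\cQ_1(\R^2,\bS^2_+)$ is a positive multiple of $t^{-1/2}$.

By Corollary \ref{c:Dist}, $F$ is not a uniform limit of $1$-composites. By Theorem \ref{t:Main}, it is a uniform limit of quadratic chains of order $2$.
\end{example}

\begin{thebibliography}{99}

\bibitem{AXK}{\sc B.~Amos, L.~Xu, and J.Z.~Kolter:} {\em Input convex neural networks.} Proceedings of Machine Learning Research 70, 2017, pp.~146--155.

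\bibitem{And}{\sc T.~Ando:} {\em Concavity of certain maps on positive definite matrices and applications to Hadamard products.} Linear Algebra and its Applications 26, 1979, pp.~203--241.

\bibitem{ALPP}{\sc G.~Aubrun, L.~Lami, C.~Palazuelos, and M.~Pl\'avala:} {\em Entangleability of cones.} Geometric and Functional Analysis 31, 2021, pp.~181--205.

\bibitem{Bor}{\sc J.M.~Borwein:} {\em Optimization with respect to Partial Orderings.} Ph.D. Thesis, University of Oxford, 1974.

\bibitem{dB}{\sc L.~de Branges:} {\em The Stone--Weierstrass theorem.} Proceedings of the American Mathematical Society 10, 1959, pp.~822--824.

\bibitem{BSS}{\sc S.~Burgdorf, C.~Scheiderer, and M.~Schweighofer:} {\em Pure states, nonnegative polynomials and sums of squares.} Commentarii Mathematici Helvetici 87, 2012, pp.~113--140.

\bibitem{BGH}{\sc J.V.~Burke, Y.~Gao, and T.~Hoheisel:} {\em Convex geometry of the generalized matrix-fractional function.} SIAM Journal on Optimization 28(3), 2018, pp.~2189--2200.

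\bibitem{BHN}{\sc J.V.~Burke, T.~Hoheisel, and Q.V.~Nguyen:} {\em A study of convex convex-composite functions via infimal convolution with applications.} Mathematics of Operations Research 46(4), 2021, pp.~1324--1348.

\bibitem{CGP}{\sc G.C.~Calafiore, S.~Gaubert, and C.~Possieri:} {\em Log-sum-exp neural networks and posynomial models for convex and log-log-convex data.} IEEE Transactions on Neural Networks and Learning Systems 31(3), 2020, pp.~827--838.

\bibitem{CSZ}{\sc Y.~Chen, Y.~Shi, and B.~Zhang:} {\em Optimal control via neural networks: a convex approach.} International Conference on Learning Representations, 2019.

\bibitem{Cou}{\sc P.~Courr\`ege:} {\em Sur la forme int\'egro-diff\'erentielle des op\'erateurs de $C_k^\infty$ dans $C$ satisfaisant au principe du maximum.} S\'eminaire Brelot--Choquet--Deny 10, 1965/66, expos\'e 2.

\bibitem{CrL}{\sc M.G.~Crandall and P.-L.~Lions:} {\em Two approximations of solutions of Hamilton--Jacobi equations.} Mathematics of Computation 43, 1984, pp.~1--19.

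\bibitem{EHS}{\sc E.G.~Effros, D.E.~Handelman, and C.-L.~Shen:} {\em Dimension groups and their affine representations.} American Journal of Mathematics 102, 1980, pp.~385--407.

\bibitem{FaS}{\sc H.~Fawzi and J.~Saunderson:} {\em Optimal self-concordant barriers for quantum relative entropies.} arXiv:2205.04581, 2022.

\bibitem{GH}{\sc A.~Gissler and T.~Hoheisel:} {\em A note on the $K$-epigraph.} arXiv:2107.00117, 2021.

\bibitem{GBY}{\sc M.~Grant, S.~Boyd, and Y.~Ye:} {\em Disciplined convex programming.} In {\em Global Optimization: From Theory to Implementation.} Eds. L.~Liberti and N.~Maculan, Springer, 2006, pp.~155--210.

\bibitem{HMV}{\sc J.W.~Helton, S.A.~McCullough, and V.~Vinnikov:} {\em Noncommutative convexity arises from linear matrix inequalities.} Journal of Functional Analysis 240, 2006, pp.~105--191.

\bibitem{Kad}{\sc R.V.~Kadison:} {\em Order properties of bounded self-adjoint operators.} Proceedings of the American Mathematical Society 2, 1951, pp.~505--510.

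\bibitem{Nie}{\sc J.~Nie:} {\em Polynomial matrix inequality and semidefinite representation.} Mathematics of Operations Research 36(3), 2011, pp.~398--415.

\bibitem{Pen}{\sc T.~Pennanen:} {\em Graph-convex mappings and $K$-convex functions.} Journal of Convex Analysis 6(2), 1999, pp.~235--266.

\bibitem{TeH}{\sc B.M.~Terhal and P.~Horodecki:} {\em Schmidt number for density matrices.} Physical Review A 61, 2000, 040301.

\end{thebibliography}
\end{document}
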